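# Convergence of Worst-Case Sharpness Minimization via a Quadratic Sandwich

Claude

*Autonomous unpublished manuscript*

## Abstract

SharpDRO combines sharpness-aware descent on a model with ascent on the weights of the training data. Huang et al. give it the convergence rate $\mathcal O(\kappa^2/\sqrt{MT})$ under a Polyak–Łojasiewicz (PL) condition. Their argument imports a Danskin-type theorem and an error bound, and then tracks the sharpness perturbation through a long calculation. We give a short proof that imports neither result. Applying the PL inequality at one frozen maximizer traps the worst-case loss between two quadratics, and a single descent estimate then yields the rate. The proof improves every coefficient in the original finite-time estimate and recovers the stated constant $320\sqrt{3/11}$. It also allows the two sharpness gradients to share a minibatch. The printed theorem omits conditions without which it is false, so we state these conditions and give a counterexample for each omission.

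## 1. Introduction

Distributionally robust training minimizes a worst-case loss

$$\mathbb L^*(\theta)=\max_\omega \mathbb L(\theta,\omega),\qquad \mathbb L(\theta,\omega)=\mathbb E_{\xi\sim Q}\,\mathcal L(\theta,\omega;\xi),$$

where $\theta$ is the model and $\omega$ weights the data. To favor flat minima, the SharpDRO method of Huang et al. [1] evaluates its descent direction at a perturbed model:

$$\theta_{t+1}=\theta_t-\eta_\theta\, g_\theta\big(\theta_t+\rho\, g'_\theta(\theta_t,\omega_t),\,\omega_t\big),\qquad
\omega_{t+1}=\omega_t+\eta_\omega\, g_\omega(\theta_t,\omega_t).\tag{1}$$

Here $g_\theta,g'_\theta,g_\omega$ are gradients averaged over minibatches of size $M$. The main theorem of [1] bounds

$$A_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathbb L^*(\theta_t)\|^2$$

by $\mathcal O(\kappa^2/\sqrt{MT})$ for a loss that is $l$-smooth and $\mu$-PL in $\omega$, where $\kappa=l/\mu$.

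The difficulty is that the inner problem is not concave and may have many maximizers. The usual analysis first controls the distance to the set of maximizers and the movement of that set with $\theta$. We avoid both steps by comparing function values only.

This paper makes three contributions:

- We derive the two facts about $\mathbb L^*$ that the analysis needs from the PL inequality and Taylor's inequality, in a few lines.
- We prove the convergence theorem with one descent estimate that covers both variables and the perturbation.
- We identify the conditions missing from the printed statement and show that none can be dropped.

Section 2 reviews earlier arguments, and Section 3 explains the method and states the result. Section 4 gives the counterexamples, and Section 5 concludes. The complete proof is in Appendix A and does not depend on Section 4.

## 2. Convergence Analysis Methods

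Three lines of work are closest to ours.

**Regularity of the worst-case loss.** Karimi et al. [2] use a gradient-flow argument to show that the PL condition implies quadratic growth and an error bound. Building on this, Nouiehed et al. [3] prove that the set of maximizers is stable in $\theta$, and then that $\mathbb L^*$ has a Lipschitz gradient. The proof in [1] relies on both this smoothness theorem and the error bound.

**Potential functions for descent ascent.** Yang et al. [4, 5] analyze alternating descent ascent through a weighted sum of $\mathbb L^*$ and $\mathbb L^*-\mathbb L$, also using the regularity results above. This potential is adopted in [1, 6]. For $\rho=0$, Ha [7] gives matching upper and lower bounds for simultaneous updates, and shows that a ratio $\eta_\omega/\eta_\theta=o(\kappa^2)$ can prevent convergence. Our comparison with [7] concerns its statements only, as we have not examined its upper-bound proof.

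**Sharpness-aware minimization.** For pure minimization, Andriushchenko and Flammarion [8] analyze the perturbed step with a shared minibatch and a radius of order $T^{-1/4}$. Khanh et al. [9] treat such steps as inexact gradient steps.

**Discussion:** We keep the potential of [4, 5] and the inexact-gradient viewpoint. The ingredients of our lemma also have precedents. Rankawat et al. [10] use the majorant $\mathbb L+\|\nabla_\omega\mathbb L\|^2/(2\mu)$ to build a computable Lyapunov function, while citing [3] for smoothness. Sandwiching a value function to prove differentiability is familiar from envelope theorems [11]. Bounding the gradient of a nonnegative smooth function by its value is classical; see, for example, [12].

Our contribution is to combine these devices so that they replace the whole regularity theory. The resulting proof uses no gradient flow, quadratic growth, error bound or stability of maximizers. It does not even need $\nabla\mathbb L^*$ to be Lipschitz.

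## 3. Methodology

Let $\sigma^2$ bound the variance of a sample gradient, and define the initial gaps

$$\Delta=\mathbb E\,\mathbb L^*(\theta_0)-\inf\mathbb L^*,\qquad
\Delta_0=\mathbb E\big[\mathbb L^*(\theta_0)-\mathbb L(\theta_0,\omega_0)\big].$$

For $\Delta,\sigma>0$, the step size selected in [1] and the bound claimed there are

$$\eta_*=\sqrt{\frac{M\Delta}{132\,T\kappa^4l\sigma^2}},\qquad
B_T=320\sqrt{\frac{3\kappa^4l\Delta\sigma^2}{11MT}}=\frac{160}{11}\cdot\frac{\Delta}{\eta_*T}.\tag{2}$$

### 3.1 A Sandwich for the Worst-Case Loss

Fix a maximizer $\omega^*$ at $\theta$, and keep it fixed while $\theta$ moves by $u$. The gradient in $\omega$ starts at zero, so its norm is at most $l\|u\|$ after the move. By the PL inequality, $\omega^*$ is still optimal up to $\kappa l\|u\|^2/2$. Hence $\mathbb L^*$ and $\mathbb L(\cdot,\omega^*)$ agree to first order at $\theta$. The resulting quadratic bound, together with $\mathbb L^*-\mathbb L\ge0$, also controls the gradient error $\nabla\mathbb L^*-\nabla_\theta\mathbb L$.

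### 3.2 One Descent Estimate for SharpDRO

On a fixed minibatch, the perturbation changes the gradient by at most $\rho l\|g'_\theta\|$. This holds for every realization of the samples, so the minibatches in (1) need not be independent of one another. We expand the potential once, in both variables together. The ascent step cancels the gradient error, and Young's inequality absorbs the perturbation.

**Convergence Analysis:** The outcome is as follows. The formal version is Theorem 2 in Appendix A.

**Theorem 1 (Informal).** *Let the loss be $l$-smooth and $\mu$-PL in $\omega$, with unbiased sample gradients of variance at most $\sigma^2$. Take $0<\eta_\theta\le1/(128\kappa^2l)$, $\eta_\omega=64\kappa^2\eta_\theta$ and $\rho\le\kappa\sqrt{\eta_\theta/l}$. Then*

$$A_T\le\frac{15\Delta+\Delta_0}{7\eta_\theta T}+599\,\kappa^4l\eta_\theta\frac{\sigma^2}{M}.\tag{3}$$

*For $\eta_\theta=\eta_*$, this is $\mathcal O(\kappa^2/\sqrt{MT})$ from every initialization, and it is at most $B_T$ whenever $\Delta_0\le55\Delta$.*

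The last estimate in [1] before the choice of step size has the form (3), with coefficients $80/11$, $5/11$ and $960$. Ours are $15/7$, $1/7$ and $599$.

The hypotheses differ from the printed ones in four places.

1. **Step sizes.** The statement in [1] gives only upper bounds. Its proof selects $\eta_\theta=\eta_*$ and needs $\eta_\omega$ to be of order $\kappa^2\eta_\theta$.
2. **Initial gap.** The term $\Delta_0$ is present in the proof in [1] and is dropped in its last line.
3. **Smoothness.** The appendix of [1] does not list Lipschitz continuity of $\nabla_\omega\mathbb L$ in $\theta$. This property is part of $l$-smoothness, and the proof there uses it.
4. **Radius.** The condition $\rho\le\eta_\theta/(2l)$ of [1] implies ours whenever $\eta_\theta\le4\kappa^2l$. This covers every admissible step size if $l\ge1/16$, and covers $\eta_*$ for every $l$ once $T$ is large. Ours permits a radius of order $T^{-1/4}$ instead of $T^{-1/2}$. For very small $l$, the printed condition is insufficient.

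## 4. Counterexamples

We show that the claim $A_T\le B_T$ fails if any one of these four corrections is omitted. All variables are scalar and $M=1$. Unless stated otherwise, $\sigma=1$, $\eta_\theta=\eta_*$, $\eta_\omega=64\kappa^2\eta_*$ and $\rho=0$, and $T$ is large enough that $\eta_*\le1/(128\kappa^2l)$.

**Step sizes.** Take $\mathcal L=\theta\omega-\omega^2/2$ with $l=2$ and $\mu=1$, so that $\mathbb L^*=\theta^2/2$. The gradients are exact, so every $\sigma>0$ is admissible. Start at $(1,0)$ and fix $T$ with $B_T<1$. If either step size tends to zero, then $A_T\to1$, and the claim fails.

Moreover, $A_T\ge1/T$ for all step sizes, whereas $B_T\to0$ as $\sigma\to0$. So the claim also cannot hold in general when $\eta_*>1/(128\kappa^2l)$.

**Initial gap.** Use the same loss and start at $(1,R)$, so that $\Delta=1/2$. Then (1) is Euler's scheme with step $\eta_*$ for

$$\dot\theta=-\omega,\qquad\dot\omega=256(\theta-\omega).$$

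Since $\eta_*\to0$ and $\eta_*T\to\infty$, we have $\liminf_T\eta_*TA_T\ge\int_0^1\theta(\tau)^2\,d\tau$. The solution is affine in $R$ and satisfies $\dot\theta(0)=-R$, so this integral tends to infinity with $R$. On the other hand, $\eta_*TB_T=80/11$. For a large fixed $R$, the claim therefore fails for all large $T$.

**Smoothness.** Take $\mathcal L=a\theta\omega-\omega^2/2$. Each partial gradient is $1$-Lipschitz in its own variable, and $\mu=1$. Starting at $(1/a,1)$ gives $\Delta=1/2$, $\Delta_0=0$ and $A_T\ge a^2/T$. With $l=1$, the bound $B_T$ does not depend on $a$, so it fails for large $a$.

**Radius.** Let $\varphi(\theta)=\max\{\theta,\theta/2\}$, let $\xi$ be a uniform sign, and take

$$\mathcal L=\int_0^\theta\varphi(z)\,dz+\xi\theta-\frac{\omega^2}2,\qquad l=\mu=1,\qquad\rho=\frac1{16}.$$

Then $\nabla\mathbb L^*=\varphi$. Start at $(1,0)$. The iterates $\theta_t$ stay in $[-4,4]$, because on this interval each step has length below $1$ and points toward zero when $|\theta_t|\ge3$.

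The mean of the perturbed gradient is $m(\theta)=\frac12\sum_\pm\varphi(\theta+\rho\varphi(\theta)\pm\rho)$. It is $2$-Lipschitz with $m(0)=\rho/4$, so $m(\theta)\ge\rho/4-4|\varphi(\theta)|$. Averaging along the iterates gives

$$\frac\rho4-4\sqrt{A_T}\le\frac{\theta_0-\mathbb E\theta_T}{\eta_*T}\le\frac5{\eta_*T}.$$

Thus $\liminf_TA_T\ge\rho^2/256$, and we can fix $T$ with $A_T>B_T$.

Now multiply the loss by $c>0$ and divide $\eta_\theta,\eta_\omega,\rho$ by $c$. The iterates are unchanged, and we still have $\eta_\theta=\eta_*$ and $\rho l=1/16$. Both $A_T$ and $B_T$ are multiplied by $c^2$. For small $c$, the printed condition $\rho\le\eta_\theta/(2l)$ holds, yet $A_T>B_T$.

## 5. Conclusion

The convergence rate of SharpDRO follows from one elementary lemma and one descent estimate. The lemma concerns only the loss, so it can also be used in other analyses of smooth minimax problems with a PL inner problem.

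---

# Supplementary Material

## A. Convergence Analyses

### A.1 Preliminaries

The variables $\theta$ and $\omega$ range over Euclidean spaces. As in [1], the maximum defining $\mathbb L^*$ is attained, $\mathbb L^*$ is bounded below, and the gaps $\Delta,\Delta_0$ are finite. We use the usual convention $\kappa=l/\mu\ge1$, which is automatic unless $\mathbb L$ is independent of $\omega$.

### A.2 Update Rule

The iterates follow (1). Conditionally on the past, each of $g_\theta,g'_\theta,g_\omega$ averages the corresponding partial gradient of $\mathcal L$ over $M$ independent samples from $Q$. The three minibatches of one iteration may be equal, independent, or coupled in any other way. We write $\mathbb E_t$ for expectation given the history up to $(\theta_t,\omega_t)$.

### A.3 Assumptions

**Assumption A.1 (Bounded variance).** At every point, $\nabla_\theta\mathcal L$ and $\nabla_\omega\mathcal L$ have means $\nabla_\theta\mathbb L$ and $\nabla_\omega\mathbb L$, and each has variance at most $\sigma^2$.

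**Assumption A.2 (Smoothness).** Every sample gradient $\nabla_\theta\mathcal L(\theta,\omega;\xi)$ is $l$-Lipschitz in $\theta$. The function $\mathbb L$ is differentiable, and $\nabla_\omega\mathbb L$ is $l$-Lipschitz in each of $\theta$ and $\omega$.

*Remark.* By averaging, $\nabla_\theta\mathbb L$ is also $l$-Lipschitz in $\theta$. Moving first in $\theta$ and then in $\omega$ gives Taylor's inequality

$$\big|\mathbb L(\theta+u,\omega+v)-\mathbb L(\theta,\omega)-\langle\nabla_\theta\mathbb L(\theta,\omega),u\rangle-\langle\nabla_\omega\mathbb L(\theta,\omega),v\rangle\big|\le\frac l2\big(\|u\|+\|v\|\big)^2.\tag{4}$$

**Assumption A.3 (PL condition).** For all $\theta$ and $\omega$,

$$\mathbb L^*(\theta)-\mathbb L(\theta,\omega)\le\frac{\|\nabla_\omega\mathbb L(\theta,\omega)\|^2}{2\mu}.$$

### A.4 A Useful Lemma

**Lemma A.1.** *The function $\mathbb L^*$ is differentiable, and for all $\theta,u,\omega$,*

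$$\mathbb L^*(\theta+u)\le\mathbb L^*(\theta)+\langle\nabla\mathbb L^*(\theta),u\rangle+\kappa l\|u\|^2,\tag{5}$$

$$\|\nabla\mathbb L^*(\theta)-\nabla_\theta\mathbb L(\theta,\omega)\|^2\le3\kappa^2\|\nabla_\omega\mathbb L(\theta,\omega)\|^2.\tag{6}$$

*Proof.* Let $\omega^*$ maximize $\mathbb L(\theta,\cdot)$. Since $\nabla_\omega\mathbb L(\theta,\omega^*)=0$, Assumptions A.2 and A.3 give

$$0\le\mathbb L^*(\theta+u)-\mathbb L(\theta+u,\omega^*)\le\frac{\|\nabla_\omega\mathbb L(\theta+u,\omega^*)\|^2}{2\mu}\le\frac{\kappa l}2\|u\|^2.$$

Together with (4), this yields

$$\big|\mathbb L^*(\theta+u)-\mathbb L^*(\theta)-\langle\nabla_\theta\mathbb L(\theta,\omega^*),u\rangle\big|\le\kappa l\|u\|^2,$$

which proves differentiability and (5).

Now put $e=\nabla\mathbb L^*(\theta)-\nabla_\theta\mathbb L(\theta,\omega)$. By (4), (5) and Assumption A.3,

$$0\le\mathbb L^*(\theta+u)-\mathbb L(\theta+u,\omega)\le\frac{\|\nabla_\omega\mathbb L(\theta,\omega)\|^2}{2\mu}+\langle e,u\rangle+\frac{3\kappa l}2\|u\|^2.$$

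Taking $u=-e/(3\kappa l)$ gives (6). ∎

### A.5 Theorem

**Theorem 2.** *Let Assumptions A.1–A.3 hold, and suppose that*

$$0<\eta_\theta\le\frac1{128\kappa^2l},\qquad48\kappa^2\eta_\theta\le\eta_\omega\le64\kappa^2\eta_\theta,\qquad0\le\rho\le\frac1{4l}.$$

*Then, for all $M,T\ge1$,*

$$A_T\le\frac{15\Delta+\Delta_0}{7\eta_\theta T}+\big(589\,\kappa^4l\eta_\theta+10\rho^2l^2\big)\frac{\sigma^2}M.\tag{7}$$

*The condition $\rho\le\kappa\sqrt{\eta_\theta/l}$ implies $\rho\le1/(4l)$ and gives (3). If in addition $\eta_\theta=\eta_*$, then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathbb L^*(\theta_t)\|^2\le\max\Big\{1,\frac{\Delta_0}{55\Delta}\Big\}\cdot320\sqrt{\frac{3\kappa^4l\Delta\sigma^2}{11MT}}=\mathcal O\Big(\frac{\kappa^2}{\sqrt{MT}}\Big).\tag{8}$$

*Proof.* Write $\eta=\eta_\theta$ and $s=\sigma^2/M$. The potential

$$V_t=15\big[\mathbb L^*(\theta_t)-\inf\mathbb L^*\big]+\big[\mathbb L^*(\theta_t)-\mathbb L(\theta_t,\omega_t)\big]$$

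is nonnegative, and $\mathbb EV_0=15\Delta+\Delta_0$.

Fix $t$. Let $G,p,q$ be the values of $\nabla\mathbb L^*,\nabla_\theta\mathbb L,\nabla_\omega\mathbb L$ at the current iterate, and let $u=\theta_{t+1}-\theta_t$ and $v=\omega_{t+1}-\omega_t$. By (4) and (5),

$$V_{t+1}-V_t\le\Big[\langle16G-p,u\rangle+17\kappa l\|u\|^2\Big]+\Big[-\langle q,v\rangle+l\|v\|^2\Big].\tag{9}$$

*The ascent bracket.* Since $l\eta_\omega\le\frac12$, its conditional mean is at most

$$-\eta_\omega\|q\|^2+l\eta_\omega^2\big(\|q\|^2+s\big)\le-24\kappa^2\eta\|q\|^2+l\eta_\omega^2s\le-8\eta\|G-p\|^2+4096\,\kappa^4l\eta^2s,$$

where the last step uses (6).

*The descent bracket.* Write $u=-\eta(g+b)$, where $g=g_\theta(\theta_t,\omega_t)$ is the unperturbed gradient on the descent minibatch. Assumption A.2 gives $\|b\|\le\rho l\|g'_\theta(\theta_t,\omega_t)\|$. Both $g$ and $g'_\theta(\theta_t,\omega_t)$ have conditional mean $p$ and second moment at most $\|p\|^2+s$. Hence, using the triangle inequality in $L^2$ for the second bound,

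$$\mathbb E_t\|b\|^2\le\rho^2l^2\big(\|p\|^2+s\big),\qquad\mathbb E_t\|u\|^2\le\big(\tfrac54\big)^2\eta^2\big(\|p\|^2+s\big).$$

In the conditional mean of the linear term, we may replace $g$ by $p$. Expanding the square and applying Young's inequality gives

$$\begin{aligned}
-\langle16G-p,\,p+b\rangle&=8\|G-p\|^2-8\|G\|^2-7\|p\|^2-16\langle G,b\rangle+\langle p,b\rangle\\
&\le8\|G-p\|^2-7\|G\|^2-6\|p\|^2+65\|b\|^2.
\end{aligned}$$

*The sum.* When we add the two brackets of (9), the terms in $\|G-p\|^2$ cancel. Since $17(5/4)^2\le27$,

$$\frac{\mathbb E_tV_{t+1}-V_t}{\eta}\le-7\|G\|^2-6\|p\|^2+\big(65\rho^2l^2+27\kappa l\eta\big)\big(\|p\|^2+s\big)+4096\,\kappa^4l\eta s.$$

The total coefficient of $\|p\|^2$ is negative, because $\frac{65}{16}+\frac{27}{128}<6$. Therefore

$$\mathbb E_tV_{t+1}+7\eta\|G\|^2\le V_t+\eta\big(4123\,\kappa^4l\eta+65\rho^2l^2\big)s.$$

Take expectations, sum over $t<T$, use $V_T\ge0$, and divide by $7\eta T$. This proves (7).

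If $\rho\le\kappa\sqrt{\eta/l}$, then $\rho^2l^2\le\kappa^2l\eta\le1/128$. So $\rho\le1/(4l)$, and (7) gives (3).

Finally, for $\eta=\eta_*$ we have $\kappa^4l\eta s=\Delta/(132\,\eta T)$. With $K=\max\{1,\Delta_0/(55\Delta)\}$, inequality (3) gives

$$A_T\le K\Big(\frac{15+55}7+\frac{600}{132}\Big)\frac\Delta{\eta_*T}=K\cdot\frac{160}{11}\cdot\frac\Delta{\eta_*T}.$$

By (2), this is (8). ∎
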